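# What No Knob Can Reach: A Reflection Dichotomy for Sinkhorn Selection in Cold-Start Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

**$\varepsilon$-Adaptive Selection** ($\varepsilon$-AS) couples an unlabeled pool to its $k$-means anchors by balanced entropic transport and queries the largest entry of each column. Its guarantee assumes that queries land next to their anchors. We ask where they actually land, and on which supports they eventually cover the data. First, we prove an exact dichotomy for smooth domains of the sphere. If the domain obeys a reflection rule, $\varepsilon$-AS is consistent at a polynomial rate for every positive continuous density. Otherwise, for some smooth positive density, a ball holding 99% of the mass receives no query at any large budget and any temperature. A hemisphere and the whole sphere obey the rule, while every cap in between violates it. Second, we show that such blind spots are $C^1$-dense among closed manifolds of lower dimension. Third, we identify the limit law of the queries on two classes of supports, with the optimal Wasserstein rate on one of them. We also show that the locality assumption fails for every nonconstant density.

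## I. Introduction

**Cold-start active learning** chooses $b$ points for annotation before any label is available. Zhu et al. (2026) proposed $\varepsilon$-AS for this task. It fits $b$ anchors to unit-norm features, computes a balanced Sinkhorn plan, and lets each anchor claim the pool point that sends it the most mass. The temperature $\varepsilon$ is its one adjustable quantity.

Zhu et al. prove a minimax rate under the assumption that queries lie, on average, within the quantization scale of their anchors. However, the decoder does not look for a nearby point. It maximizes a softmax probability, which depends on all the other anchors and on the balancing constraint. The covering quality of the anchors therefore need not pass to the queries.

This leads to our question: *on which feature supports does this decoder eventually cover the data, and can the temperature repair it when it does not?* For domains of the sphere, the answer is a condition on reflections that involves neither the density nor the temperature. Our contributions are as follows.

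1. We characterize the smooth domains on which $\varepsilon$-AS is consistent for all positive continuous densities. On every other domain it can miss almost all the mass, at all temperatures simultaneously.
2. We show that the same failure appears after an arbitrarily $C^1$-small perturbation of any closed manifold of positive codimension.
3. We find the limit law of the queries on convex domains and on twisted manifolds. On the latter we obtain the optimal rate in $W_1$.
4. We prove that the mean squared anchor-to-query displacement stays bounded away from zero for every nonconstant density.

## II. Related Work

**Transport-based selection.** Mahmood, Fidler, and Law (2022) select a subset by minimizing its Wasserstein distance to the pool. Hajal, Besançon, and Malick (2026) minimize a Sinkhorn divergence. They also give a three-atom example, with budget at most two, in which the uncorrected entropic cost prefers an outlier at high temperature. Both works optimize an objective over subsets. For the column-maximum decoder, the only guarantee we know is the conditional one of Zhu et al. (2026).

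**Transport on spheres.** Gangbo and McCann (2000) showed that quadratic transport between strictly convex hypersurfaces can split mass between an outer and an inner destination. On a sphere, these are mirror images. McCann and Sosio (2011) studied the regularity of the two branches. Our reflections come from this geometry. What we add is which branch the decoder takes, and when discarding the other leaves a hole.

**Quantization and convexity.** The limit law and spacing of optimal quantizers are classical (Graf and Luschgy 2000; Gruber 2004; Kloeckner 2012), and Lemma B.1 adapts those arguments to finite pools. Lemma B.2 is related to the convex-hull analysis of softmax by Demeter, Kimmel, and Downey (2020). Lemma B.3 sums the oscillations of a convex function, as in Carlier, Pegon, and Tamanini (2023) and Carlier, Delalande, and Mérigot (2024). The idea of bounding entropy and duality gap against each other is due to Malamut and Sylvestre (2023). The gradient $\nabla\varphi$ used below is the entropic map of Pooladian and Niles-Weed (2021).

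## III. Preliminaries

**Roadmap.** We fix the data model, recall the selector, and state how it is evaluated.

**Problem setup.** Let $\mathbb S$ be the unit sphere of $\mathbb R^D$. Distances and open balls $B(x,r)$ are Euclidean, so the cosine cost is $\frac12|x-y|^2$. The support $M\subseteq\mathbb S$ is a compact connected smooth submanifold of dimension $d\ge1$, with smooth or empty boundary. Write $M^\circ=M\setminus\partial M$, and let $\Pi_y$ be the orthogonal projection onto $T_yM$. We call $M$ a *domain* if $d=D-1$.

The feature law $P$ has a continuous, strictly positive density $p$ on $M$. For each budget $b$, the pool consists of $n\ge b^4$ independent draws $z_i$, with empirical law $P_n$.

**The selector.** The anchors $\mu_1,\dots,\mu_b\in\mathbb S$ globally minimize $\int\min_k\frac12|x-\mu_k|^2\,dP_n$, and $\widehat m(b)$ is the minimum value. Their Voronoi cells in $M$ are $V_1,\dots,V_b$. For $\varepsilon>0$, the plan $\pi$ minimizes
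$$\sum_{i,k}\pi_{ik}\big(\tfrac12|z_i-\mu_k|^2+\varepsilon\log\pi_{ik}\big)$$
among nonnegative matrices with row sums $1/n$ and column sums $1/b$.

For $k=1,\dots,b$, the query $s_k$ is the unselected pool point with the largest $\pi_{ik}$. Put $S_\varepsilon=\{s_1,\dots,s_b\}$. The method $\varepsilon$-AS uses $\varepsilon^\star=c\,\widehat m(b)$ for a fixed $c>0$.

**Risk.** Let $Q_P(S)=\frac12\int\operatorname{dist}(x,S)^2\,dP$. Zhu et al. (2026, proof of Theorem 2) relate it to the worst-case squared risk over $L$-Lipschitz tasks. Given labels on $S$, every learner has risk at least $L^2Q_P(S)/2$, and nearest-neighbor prediction has risk at most $2L^2Q_P(S)$. *Consistency* therefore means $Q_P(S)\to0$.

**Conventions.** All conclusions hold almost surely, and all inequalities are for large $b$. The threshold on $b$ and the constants in $\lesssim$ and $O(\cdot)$ never depend on $\varepsilon$. The constants depend on $M$ and $p$, and also on $c$ in statements about $\varepsilon^\star$. Finally, $\nu$ denotes the probability measure with density proportional to $p^{d/(d+2)}$. It is the limit law of the anchors.

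## IV. When the Queries Cover the Data

**Roadmap.** We define the reflection rule and blind spots, and state the dichotomy for domains. We then treat lower-dimensional supports. All proofs are in the appendix.

**Reflections.** For a unit vector $y$, let $\rho_yx=x-2\langle x,y\rangle y$. A domain is *reflection-closed* if
$$x,\ y,\ \rho_yx\in M^\circ\ \text{ and }\ \langle x,y\rangle<0\quad\Longrightarrow\quad\rho_xy\in M.\tag{R}$$

**Blind spots.** We say that $M$ *has a blind spot* if there are $x_0\in M$ and $\beta>0$ with the following property. For every $\delta\in(0,1)$, some smooth positive density satisfies $P(B(x_0,\beta/2))\ge1-\delta$ and, for all large $b$,
$$S_\varepsilon\cap B(x_0,\beta)=\varnothing\qquad\text{for every }\varepsilon>0.$$
In that case $Q_P(S_\varepsilon)\ge(1-\delta)\beta^2/8$, even if an oracle tunes the temperature.

> **Theorem 1 (Reflection dichotomy).** Let $M$ be a domain.
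>
> (i) If $M$ is reflection-closed, then for every $p$ and every $\varepsilon>0$,
> $$Q_P(S_\varepsilon)\lesssim b^{-1/d}+\sqrt{\varepsilon\log b}.$$
> In particular, $Q_P(S_{\varepsilon^\star})\lesssim b^{-1/d}\sqrt{\log b}$.
>
> (ii) If $M$ is not reflection-closed, then it has a blind spot.

One mechanism explains both parts. Suppose the mass at $x$ is sent to an anchor $y$ with $\langle x,y\rangle<0$. The mirror point $\rho_yx$ beats $x$ in that anchor's column at every temperature. If the mirror point lies in the support, then $x$ loses its query. An anchor at $\rho_xy$ would supply a replacement, and (R) says that such an anchor exists.

> **Theorem 2 (Blind spots in positive codimension).** Suppose that $M$ has no boundary and $d\le D-2$. Then every $C^1$-neighborhood of $M$ contains a smooth submanifold of $\mathbb S$ with a blind spot.

## V. Where the Queries Land

**Roadmap.** We first describe the empirical law $P_S=\frac1b\sum_k\delta_{s_k}$. We then compare queries with their anchors.

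**The query law.** Call $M$ *twisted* if $|\Pi_y(x-x')|\gtrsim|x-x'|$ for all $x,x',y\in M$. Examples are sufficiently small pieces of any smooth manifold, and domains in which all inner products are positive. Call a domain *convex* if it is the intersection of $\mathbb S$ with a closed convex cone. This includes $\mathbb S$ itself. Define the *fold* $\Phi(x,y)$ to be $x$ if $\langle x,y\rangle\ge0$, and $\rho_yx$ otherwise.

> **Theorem 3 (Limit law of the queries).** Let $\varepsilon=\varepsilon^\star$.
>
> (i) If $M$ is twisted, then $P_S\to P$ weakly, and
> $$W_1(P_S,P_n)\lesssim b^{-1/d},\qquad\int\operatorname{dist}(x,S_\varepsilon)\,dP\lesssim b^{-1/d}.$$
> No set of $b$ points improves either order.
>
> (ii) If $M$ is a convex domain, then $P_S\to\Phi_\#\gamma$ weakly, where $\gamma$ is any optimal coupling of $P$ and $\nu$ for the cosine cost.

Neither limit depends on $c$. In (i), balancing undoes the distortion from $P$ to $\nu$ introduced by $k$-means. In (ii), mass transported through an obtuse angle has its share of the budget spent at its mirror image. On the whole sphere, the limit is the image of $\nu$ under the outer map of Gangbo and McCann.

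**Locality.** The anchor-to-query displacement assumption of Zhu et al. (2026, Appendix B) requires the sum below to be $O(b^{-2/d})$.

> **Theorem 4 (Failure of locality).** Let $\varepsilon=\varepsilon^\star$. For every $M$ and every nonconstant $p$,
> $$\liminf_{b\to\infty}\ \sum_kP(V_k)\,|\mu_k-s_k|^2>0.$$

Their conditional theorem is not contradicted. In the present model, however, its hypothesis excludes every nonuniform density.

## VI. Examples and Discussion

**Roadmap.** We test (R) on familiar supports and then delimit the results.

> **Corollary 5 (Examples).** Convex domains are reflection-closed, and so are domains whose points have nonnegative coordinates. Every domain $M\ne\mathbb S$ whose interior contains an antipodal pair has a blind spot. This includes every proper domain occupying more than half of the sphere.

Thus a cap of angular radius $\alpha$ gives consistency for all densities exactly when $\alpha\le\pi/2$ or $\alpha=\pi$. Removing an arbitrarily small cap from the sphere creates a blind spot.

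**The role of the decoder.** By Lemma B.1, querying the pool point nearest to each anchor gives $Q_P\lesssim b^{-2/d}$ on every support considered here. The blind spots therefore arise after clustering. The densities that produce them consist of a few tight clusters, one looser cluster, and a thin background. The failure persists under small uniform perturbations of the density.

**Limitations.** We analyze exact $k$-means and exact Sinkhorn plans on large pools. The results are asymptotic and do not conflict with the experiments of Zhu et al. The rate in Theorem 1(i) is slower than the minimax squared-error rate $b^{-2/d}$, and we do not determine the sharp exponent. In positive codimension, we give sufficient conditions for success and for failure, but no characterization.

## VII. Conclusion

On a domain of the sphere, a reflection rule decides whether column-maximum Sinkhorn selection is consistent for all positive continuous densities. Where the rule holds, the queries cover the data even though they leave their anchors. Where it fails, almost all the mass can stay unqueried at every temperature.

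---

# Appendix

## A. Overview and Notation

Appendix B proves three lemmas, and Appendix C proves the main results. Throughout, $h=b^{-1/d}$.

| Symbol | Meaning |
|---|---|
| $y_k$ | a point of $M$ nearest to $\mu_k$ |
| $(X,K)$ | a random pool point and anchor index with joint law $\pi$ |
| $H$ | Shannon entropy |
| $\varphi,\psi,G$ | potentials and duality gap, defined in B.2 |
| $\sigma$ | the error scale defined in (4) |

**Good pools.** Partition $M$ into the Voronoi cells of a maximal $h^2/2$-separated set. There are $O(b^2)$ parts, each of diameter at most $h^2$ and mass $\gtrsim b^{-2}$. Call the pool *good* if $|P_n(A)/P(A)-1|\le b^{-1/2}$ for every part $A$.

By Chernoff's bound, a pool fails to be good with probability $O(b^2)e^{-\Omega(b)}$. By Borel–Cantelli, almost surely all but finitely many pools are good. Everything below is deterministic on good pools. For large $b$ they have the following properties.

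- **(G1)** Every part contains at least $b$ pool points. So at every turn, each $x\in M$ has an unselected pool point within distance $h^2$.
- **(G2)** $P_n(B(x,r))\asymp r^d$ for $x\in M$ and $2h^2\le r\le2$. Also, $P_n\to P$ weakly.
- **(G3)** For $1$-Lipschitz $f\ge0$ and $q\in\{1,2\}$, we have $\|f\|_{L^q(P)}\le(1+o(1))\|f\|_{L^q(P_n)}+h^2$. The same holds with $P$ and $P_n$ exchanged.

For (G3), compare $f$ with its infimum on each part. We also fix a $d$-dimensional submanifold $\widetilde M\subseteq\mathbb S$ without boundary that contains $M$.

## B. Proofs of Lemmas

### B.1 The anchors

> **Lemma B.1.**
>
> (a) Every point of $M$ is within $O(h)$ of an anchor, $|\mu_j-\mu_k|\gtrsim h$ for $j\ne k$, and $\widehat m(b)\asymp h^2$.
>
> (b) Each $\mu_k$ is the normalized mean of the pool points in $V_k$, and $|\mu_k-y_k|\lesssim h^2$.
>
> (c) $\frac1b\sum_k\delta_{\mu_k}\to\nu$ weakly.

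*Proof.* **Item (a).** Let $\mathcal E=2\widehat m(b)$, and let $R$ be the largest distance from a point of $M$ to the anchors. Comparison with a net gives $\mathcal E\lesssim h^2$. By (G2), any $b$ balls of radius $\theta h$ have total $P_n$-mass at most $1/2$ when the constant $\theta$ is small. Hence $\mathcal E\gtrsim h^2$ and $R\gtrsim h$.

Inserting an anchor at a point attaining $R$ lowers the error by $\gtrsim R^{d+2}$, as one sees on the ball of radius $R/4$. This gain can only increase if another anchor has first been deleted. Optimality therefore implies that
$$\text{deleting any one anchor raises the error by}\ \gtrsim R^{d+2}.\tag{1}$$

At least $b/2$ cells have both $P_n$-mass at most $4/b$ and error at most $4\mathcal E/b$. Two of these satisfy $|y_j-y_k|\lesssim h$. Label them so that $|\mu_j-y_j|\le|\mu_k-y_k|$. Then $|x-\mu_j|\le3|x-\mu_k|+O(h)$ for all $x\in M$. Deleting $\mu_k$ thus costs $O(h^{d+2})$, and (1) gives $R\lesssim h$.

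Every cell now has mass $O(h^d)$. If two anchors are at distance $t\le h$, deleting one costs $O(h^{d+1}t)$. So (1) gives $t\gtrsim h$.

**Item (b).** By (1), each cell contains pool points. Their mean is nonzero because the cell has diameter $O(h)$. Optimality makes $\mu_k$ the normalization of this mean. Write these points as $F(u_i)$, where $F$ parametrizes part of $M$ by a ball or half-ball. By Taylor's formula, their mean is $F(\bar u)+O(h^2)$, where $\bar u$ is the mean of the $u_i$. Normalization moves it by $O(h^2)$.

**Item (c).** We use Zador's theorem on manifolds (Kloeckner 2012, Theorem 1.2). For a compactly supported density $q$ on a Riemannian $d$-manifold, the least integrated squared distance to $N$ points is asymptotic to
$$J_d\Big(\int q^{d/(d+2)}\Big)^{1+2/d}N^{-2/d},$$
where $J_d>0$ depends only on $d$. Chordal distance is at most the geodesic distance of $\widetilde M$, and their ratio tends to one at scale $h$ on $M$. By (b) and (G3), the points $y_k$ attain this asymptotic value for $q=p$.

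Let $\nu'$ be a subsequential limit of their empirical law. Take $U\subset M$ with $\nu'$-null relative boundary and $0<\nu(U)<1$. At most $(\nu'(U)+o(1))b$ of the $y_k$ lie within $O(h)$ of $U$, and likewise for $U^c=M\setminus U$. Zador's theorem on each piece gives
$$\nu(U)\Big(\frac{\nu'(U)}{\nu(U)}\Big)^{-2/d}+\nu(U^c)\Big(\frac{\nu'(U^c)}{\nu(U^c)}\Big)^{-2/d}\le1.$$
Strict convexity of $t\mapsto t^{-2/d}$ forces $\nu'(U)=\nu(U)$. Hence $\nu'=\nu$. ∎

### B.2 Domination within a column

The optimality conditions give $\pi_{ik}=w_k(z_i)/n$, where, for some $g\in\mathbb R^b$,
$$\varphi(x)=\varepsilon\log\sum_je^{(\langle x,\mu_j\rangle+g_j)/\varepsilon},\qquad w_k(x)=e^{(\langle x,\mu_k\rangle+g_k-\varphi(x))/\varepsilon}.$$
The function $\varphi$ is convex and $1$-Lipschitz on $\mathbb R^D$, with $\nabla\varphi=\sum_jw_j\mu_j$. Define
$$\psi(y)=\max_{x\in M}\{\langle x,y\rangle-\varphi(x)\},\qquad G(x,y)=\varphi(x)+\psi(y)-\langle x,y\rangle.$$
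On $M\times\mathbb S$, the gap $G$ is nonnegative and $2$-Lipschitz in each variable. The query $s_k$ minimizes $G(\cdot,\mu_k)$ over unselected pool points. So (G1) and Lemma B.1(b) give
$$G(s_k,y_k)\lesssim h^2.\tag{2}$$
Since $w_k\le1$, we have $G(x,\mu_k)=\varepsilon\log\big(\max_Mw_k/w_k(x)\big)\le-\varepsilon\log w_k(x)$. Taking expectations,
$$\mathbb E\,G(X,y_K)\lesssim\sigma^2,\tag{3}$$
where
$$\sigma^2:=h^2+\varepsilon H(K\mid X)\le h^2+\varepsilon\log b.\tag{4}$$

> **Lemma B.2.** For each $k$, no $x'\in M$ satisfies
> $$\langle x'-s_k,\mu_j-\mu_k\rangle<-h^2|\mu_j-\mu_k|\quad\text{for all }j\ne k.\tag{5}$$
> In particular, if $\lambda>0$ and $s_k+\lambda y_k\in M$, then $\lambda\lesssim h$.

*Proof.* Suppose (5) holds. By (G1), some pool point $z$ available at turn $k$ satisfies $\langle z-s_k,\mu_j-\mu_k\rangle<0$ for all $j\ne k$. The identity
$$1/w_k(x)=\sum_je^{(\langle x,\mu_j-\mu_k\rangle+g_j-g_k)/\varepsilon}$$
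gives $w_k(z)>w_k(s_k)$, which contradicts the choice of $s_k$.

For the second claim, Lemma B.1 provides a constant $\theta>0$ such that
$$\langle y_k,\mu_j-\mu_k\rangle\le-\tfrac12|\mu_j-\mu_k|^2+O(h^2)|\mu_j-\mu_k|\le-\theta h|\mu_j-\mu_k|.$$
So $x'=s_k+\lambda y_k$ would satisfy (5) if $\lambda>h/\theta$. ∎

### B.3 Tangential agreement

> **Lemma B.3.** $\mathbb E\,|\Pi_{y_K}(X-s_K)|\lesssim\sigma$.

*Proof.* We may assume $\sigma\le1/2$. Write $B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^d$. Choose finitely many smooth embeddings $F:B_3\to\widetilde M$ such that the sets $F(B_1)$ cover $M$. It suffices to treat, for one $F$, the indices with $y_k=F(u_k)$ and $u_k\in B_1$.

For a large constant $A$, all the functions $u\mapsto\langle x,F(u)\rangle+A|u|^2$ with $x\in M$ are convex. Hence $f(u)=\psi(F(u))+A|u|^2$ is convex and $O(1)$-Lipschitz. For $x\in M$ and $|v|\le1$,
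$$f(u_k+v)\ge f(u_k)-G(x,y_k)+\langle DF(u_k)^\top x+2Au_k,\,v\rangle.$$
Put $q_k(v)=f(u_k+v)+f(u_k-v)-2f(u_k)$. Add the inequalities for $(x,v)$ and $(s_k,-v)$, and optimize over $v\in B_\sigma$. This gives
$$\sigma\,|\Pi_{y_k}(x-s_k)|\lesssim G(x,y_k)+G(s_k,y_k)+\max_{B_\sigma}q_k.\tag{6}$$

The function $q_k$ is convex, nonnegative, and zero at the origin. Its maximum on $B_\sigma$ is at most $2^d$ times its mean on $B_{2\sigma}$. That mean is at most its mean on $\partial B_{2\sigma}$, where $q_k$ is at most $2\sigma$ times its radial derivative. The divergence theorem gives
$$\max_{B_\sigma}q_k\lesssim\sigma^{2-d}\,(\Delta f)(u_k+B_{2\sigma}).$$
Here $\Delta f$ is a nonnegative measure with $(\Delta f)(B_2)\lesssim1$.

The $u_k$ are $\gtrsim h$ apart and $\sigma\ge h$, so each point lies in $O((\sigma/h)^d)$ of the balls $u_k+B_{2\sigma}$. Therefore $\frac1b\sum_k\max_{B_\sigma}q_k\lesssim\sigma^2$. Since $K$ is uniform, the lemma follows by taking expectations in (6) and using (2) and (3). ∎

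## C. Proofs of Theorems

### C.1 Proof of Theorem 1(i)

Put $\omega(x)=\min\{\operatorname{dist}(x,S_\varepsilon),\operatorname{dist}(x,\mathbb S\setminus M^\circ)\}$, where the distance to the empty set is infinite. Fix $x\in M$ and an index $k$, and write
$$y=y_k,\quad s=s_k,\quad\tau=|\Pi_y(x-s)|,\quad r^2=\tau+\sqrt{G(x,y)}+h.$$
Note that $h\le r^2\lesssim1$. We first show that $\omega(x)\lesssim r$.

**Step 1: the query or its mirror image is close to $x$.** Let $a=\langle s,y\rangle$ and $s'=\rho_ys=s-2ay$. On a domain, $T_yM=y^\perp$. Hence $|\langle x,y\rangle^2-a^2|\le2\tau$, and so
$$\big||\langle x,y\rangle|-|a|\big|\le\sqrt{2\tau}.\tag{7}$$
One of $s$ and $s'$ is therefore within $\sqrt{\tau^2+2\tau}\le2r$ of $x$. If it is $s$, we are done. So assume $|x-s'|\le2r$.

If $s'\notin M^\circ$, then $\omega(x)\le2r$. So assume $s'\in M^\circ$. If $a<0$, Lemma B.2 gives $|a|\lesssim h$. In that case, and also when $0\le a\le r$, we have $|x-s|\le2r+2|a|\lesssim r$.

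**Step 2: another anchor supplies the query.** It remains to treat $a>r$. Here $\langle s',y\rangle=-a<0$ and $\rho_ys'=s$. Approximate $y$ and $s$ by interior points $\tilde y$ and $\tilde s$. The pair $(\rho_{\tilde y}\tilde s,\tilde y)$ eventually satisfies the hypotheses of (R). Since $M$ is closed, passing to the limit gives
$$\rho_{s'}y=y+2as'\in M.$$
By Lemma B.1, there is $j$ with $|y_j-y-2as'|\lesssim h$. By (2) and $G\ge0$,
$$\langle x-s_j,y_j-y\rangle=G(x,y)+G(s_j,y_j)-G(x,y_j)-G(s_j,y)\lesssim r^4.$$
For unit vectors, $2\langle x-s_j,s'\rangle=|s_j-s'|^2-|x-s'|^2$. Consequently,
$$a\big(|s_j-s'|^2-|x-s'|^2\big)\lesssim r^4+h|x-s_j|.$$
Dividing by $a>r$ gives $|s_j-s'|^2\lesssim r^2+r|x-s_j|$. Together with $|x-s_j|\le2r+|s_j-s'|$, this yields $|x-s_j|\lesssim r$. Thus $\omega(x)\lesssim r$ in every case.

**Step 3: integration.** Apply this bound at $(X,K)$. Lemma B.3 and (3) give $\int\omega^2\,dP_n\lesssim\sigma$. By (G3), $\int\omega^2\,dP\lesssim\sigma$.

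Now let $x\in M$ and $t=\operatorname{dist}(x,S_\varepsilon)$. Since $\partial M$ is smooth, $M^\circ\cap B(x,t/2)$ contains a ball of $\mathbb S$ of radius $\gtrsim t$. On the concentric ball of half the radius, $\omega\gtrsim t$. Hence $t$ is at most a constant times the Hardy–Littlewood maximal function of $\omega$ at $x$. Since $\omega$ vanishes outside $M$, the $L^2$ maximal inequality on $\mathbb S$ gives $Q_P(S_\varepsilon)\lesssim\sigma$. Equation (4) and $\varepsilon^\star\asymp h^2$ finish the proof. ∎

### C.2 A criterion for blind spots, and proof of Theorem 1(ii)

> **Proposition C.1.** Let $M$ have any dimension. Suppose that $x_0,x_1,y_0\in M^\circ$ satisfy the following conditions.
>
> **(T1)** Near $y_0$, the manifold $M$ coincides with $\mathbb S\cap E$ for a linear subspace $E$ of dimension $d+1$.
>
> **(T2)** The point $y_0$ is the unique maximizer of $\langle x_1-x_0,\cdot\rangle$ on $M$, and $\Pi_{y_0}$ is injective on $T_{x_1}M$.
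>
> **(T3)** There is no $y\in M\setminus\{y_0\}$ for which $x_0$ maximizes $\langle y-y_0,\cdot\rangle$ on $M$.
>
> Then $M$ has a blind spot at $x_0$.

*Proof.* **Step 1: anchors near $y_0$ do not query near $x_0$.** Choose $r_0$ so that (T1) holds in $B(y_0,2r_0)$. By Lemma B.1, for large $b$ every anchor in $B(y_0,r_0)$ lies in $E$, and hence in $M$.

By (T2), $\Pi_{y_0}(x_1-x_0)=0$ and $\langle x_1-x_0,y_0\rangle\ge\langle x_1-x_0,x_1\rangle>0$. The implicit function theorem and continuity give $r_1\in(0,r_0)$ and $\theta>0$ with the following property. For all $x\in M\cap B(x_0,r_1)$ and $y\in M\cap B(y_0,r_1)$, there is $x'\in M$ near $x_1$ such that $v=x'-x$ satisfies
$$\Pi_yv=0,\qquad\langle v,y\rangle\ge\theta,\qquad\langle v,z-y\rangle\le-\theta\ \text{ for all }z\in M\setminus B(y_0,r_0/2).$$

Suppose that $x=s_k$ and $y=\mu_k$ lie in these balls. If $\mu_j\in B(y_0,r_0)$, then $\mu_j-\mu_k\in E=\mathbb Ry\oplus T_yM$, so
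$$\langle v,\mu_j-\mu_k\rangle=-\tfrac12\langle v,y\rangle\,|\mu_j-\mu_k|^2.$$
For every other $j$, we have $\langle v,\mu_j-\mu_k\rangle\le-\theta+O(h^2)$. Since anchors are $\gtrsim h$ apart, (5) holds for large $b$. This contradicts Lemma B.2.

**Step 2: the remaining anchors do not query near $x_0$.** By (T3) and compactness, there are $\zeta_1,\dots,\zeta_N\in M$ and $\beta\in(0,r_1)$ such that
$$\max_l\,\langle\zeta_l-x_0,y-y_0\rangle\ge7\beta\qquad\text{for all }y\in M\setminus B(y_0,r_1/2).\tag{8}$$
These choices do not depend on $p$. Assume for now that
$$\int|y-y_0|\,d\nu<\beta\min_lP(B(\zeta_l,\beta)).\tag{9}$$
The column constraints say that $\int w_k\,dP_n=1/b$. Hence, at every temperature,
$$\int|\nabla\varphi-y_0|\,dP_n\le\frac1b\sum_k|\mu_k-y_0|.$$
By Lemma B.1(c), (G2), and (9), for large $b$ each set $M\cap B(\zeta_l,\beta)$ contains a point $\zeta_l'$ with $|\nabla\varphi(\zeta_l')-y_0|\le\beta$.

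Suppose that $s_k\in B(x_0,\beta)$ and $\mu_k\notin B(y_0,r_1)$. Choose $l$ from (8) for $y=y_k$. Convexity of $\varphi$ gives
$$G(s_k,y_k)\ge G(s_k,y_k)-G(\zeta_l',y_k)\ge\langle\zeta_l'-s_k,\ y_k-\nabla\varphi(\zeta_l')\rangle.$$
Replacing the first vector by $\zeta_l-x_0$ changes this product by at most $4\beta$. Then replacing the second by $y_k-y_0$ changes it by at most $2\beta$. So $G(s_k,y_k)\ge\beta$, which contradicts (2).

Thus (9) implies that $S_\varepsilon\cap B(x_0,\beta)=\varnothing$ for all large $b$ and all $\varepsilon>0$.

**Step 3: the density.** For $z\in M$, let $q_{z,t}$ be a smooth probability density on $M$ supported in $B(z,t)$. Given $\delta$, fix $0<t_0<\beta\delta/(2N)$. For small $t>0$, put
$$p=(1-\delta)\,q_{x_0,t}+\frac{\delta}{2N}\sum_lq_{\zeta_l,t}+\Big(\frac\delta2-t\Big)q_{y_0,t_0}+\frac{t}{\operatorname{vol}M}.$$
This density is smooth and positive. It satisfies $P(B(x_0,\beta/2))\ge1-\delta$ and $P(B(\zeta_l,\beta))\ge\delta/(2N)$.

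Let $\alpha=d/(d+2)$. Hölder's inequality gives $\int q_{z,t}^\alpha\lesssim t^{d(1-\alpha)}$, with a constant depending only on $M$. By subadditivity of $u\mapsto u^\alpha$, the integral of $p^\alpha$ outside $B(y_0,t_0)$ tends to zero with $t$. The total integral stays bounded below. Hence $\limsup_{t\to0}\int|y-y_0|\,d\nu\le t_0$, and (9) holds for a small fixed $t$. ∎

*Proof of Theorem 1(ii).* Let $(x_0,y_0)$ violate (R), and put $x_1=\rho_{y_0}x_0$. Condition (T1) holds with $E=\mathbb R^D$. The vector $x_1-x_0$ is a positive multiple of $y_0$, and $\langle x_1,y_0\rangle\ne0$. These two facts give (T2).

Suppose $x_0$ maximizes $\langle y-y_0,\cdot\rangle$ on $M$ for a unit vector $y\ne y_0$. Since $x_0$ is interior, $y-y_0$ is parallel to $x_0$. This forces $y=\rho_{x_0}y_0$, which is not in $M$. So (T3) holds, and Proposition C.1 applies. ∎

### C.3 Proof of Theorem 2

We arrange (T1)–(T3) by three arbitrarily $C^1$-small modifications.

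**Step 1: condition (T2).** Fix $x_*\in M$ and a unit vector $u_*\in T_{x_*}M$. The function $\langle u_*,\cdot\rangle$ vanishes at $x_*$ with nonzero derivative, so its maximum $a$ on $M$ is positive. Let $U=\mathbb S\cap B(x_*,a/20)$. Choose distinct $x_0',x_1'\in M\cap U$ whose unit secant direction $u'=(x_1'-x_0')/|x_1'-x_0'|$ satisfies $|u'-u_*|<a/20$. Then $x_1'=\rho_{u'}x_0'$.

Take $(u,x_0)\in\mathbb S\times\mathbb S$ arbitrarily close to $(u',x_0')$, and put $x_1=\rho_ux_0$. Then $x_1-x_0$ is a positive multiple of $u$. We require two generic properties.

- The function $\Lambda=\langle u,\cdot\rangle$ has a unique nondegenerate maximizer $y_0$ on $M$. This holds for almost every $u$, by Sard's theorem and almost-everywhere differentiability of the support function of $M$.
- The point $y^\dagger=\rho_{x_0}y_0$ is not in $M$. This holds for almost every $x_0$, because $M$ is null in $\mathbb S$ and $x\mapsto\rho_xy_0$ is a local diffeomorphism off $y_0^\perp$.

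We have $|\Lambda|<a/10$ on $U$, whereas $\Lambda(y_0)$ and $\Lambda(y^\dagger)$ exceed $a/2$. Modifications inside $U$ therefore preserve both properties. Perturb $M$ there so that it passes through $x_0$ and $x_1$, with $\Pi_{y_0}$ injective on $T_{x_1}M$. Now (T2) holds.

**Step 2: condition (T1).** Near $y_0$, the manifold consists of the normalizations of $y_0+\xi+f(\xi)$. Here $\xi\in T_{y_0}M$, and $f(\xi)=O(|\xi|^2)$ is orthogonal to $y_0$ and to $T_{y_0}M$. In these coordinates,
$$\Lambda=\Lambda(y_0)\big(1-\tfrac12|\xi|^2\big)+\langle u,f(\xi)\rangle+O(|\xi|^4).$$
Nondegeneracy gives $\langle u,f(\xi)\rangle\le\frac\vartheta2\Lambda(y_0)|\xi|^2$ near zero, for some $\vartheta\in(0,1)$.

Multiply $f$ by a rescaled $[0,1]$-valued cutoff that vanishes for $|\xi|\le t$ and equals one for $|\xi|\ge2t$. This changes $M$ by $O(t)$ in $C^1$ and preserves the last inequality. For small $t$, (T1) and (T2) hold and $y^\dagger\notin M$.

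**Step 3: condition (T3).** Use the same kind of graph at $x_0$, with a new small parameter $t$. For each vector $e$ of an orthonormal basis of the normal space within $\mathbb S$, add two bumps with peak values $\pm t^{3/2}e$. Give the bumps disjoint supports, whose widths and distances from the origin are of order $t$. This changes $M$ by $O(\sqrt t)$ in $C^1$, and only inside $U$.

Suppose $x_0$ maximizes $\langle v,\cdot\rangle$ on the new manifold, with $|v|=1$. Then $v\perp T_{x_0}M$. Comparison with the peaks gives $t^{3/2}|\langle v,e\rangle|\le O(t^2)$ for every $e$. So $v$ is within $O(\sqrt t)$ of $x_0$ or $-x_0$.

If (T3) failed at $y$, we could take $v=(y-y_0)/|y-y_0|$. Then $y=\rho_vy_0$ would be within $O(\sqrt t)$ of $y^\dagger$. This is impossible for small $t$, because the distance from $y^\dagger$ to the manifold stays bounded below. Proposition C.1 now applies. ∎

### C.4 Proof of Theorem 3(i)

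Let $\ell=h+\mathbb E|X-s_K|$. Since $M$ is twisted, Lemma B.3 gives
$$\ell^2\lesssim h^2+\varepsilon^\star H(K\mid X).\tag{10}$$
Let $J$ be the index of the cell $V_j$ containing $X$. Each cell has $P_n$-mass $O(1/b)$, so $H(J)\ge\log b-O(1)=H(K)-O(1)$. Therefore
$$H(K\mid X)\le H(K\mid J)=H(J\mid K)+H(K)-H(J)\le H(J\mid K)+O(1).$$
A ball of radius $r\ge h$ contains $O((r/h)^d)$ anchors. Also $\mathbb E|\mu_J-s_K|\lesssim\ell$. Gibbs' inequality gives
$$H(J\mid K)\le\frac{\mathbb E|\mu_J-s_K|}{\ell}+\max_k\log\sum_je^{-|\mu_j-s_k|/\ell}\le d\log(\ell/h)+O(1).$$
Since $\varepsilon^\star\asymp h^2$, inequality (10) becomes $(\ell/h)^2\lesssim1+\log(\ell/h)$. Hence $\ell\lesssim h$.

The pair $(X,s_K)$ couples $P_n$ with $P_S$. This proves the $W_1$ bound and, by (G2), the weak convergence. The bound on the mean distance follows from (G3). For optimality, any $b$ balls of radius $\theta h$ miss at least half of both $P$ and $P_n$ when the constant $\theta$ is small. ∎

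### C.5 Proofs of Theorem 3(ii) and Theorem 4

**Limit objects.** At $\varepsilon=\varepsilon^\star$, (4) gives $\sigma\to0$. Normalize $\varphi(0)=0$. By Arzelà–Ascoli, every subsequence has a further subsequence along which $\varphi,\psi,G$ converge uniformly on $M$, $M$, and $M\times M$, respectively. Call the limits $\varphi_\infty,\psi_\infty,G_\infty$. We may also assume that the law of $(X,y_K)$ converges to a coupling $\gamma_\infty$ of $P$ and $\nu$.

We have $G_\infty\ge0$, and $\int G_\infty\,d\gamma_\infty=0$ by (3). For couplings of $P$ and $\nu$, the integral of $G_\infty$ differs from the cosine cost by a constant. So $\gamma_\infty$ is optimal, and every optimal coupling is concentrated on $\{G_\infty=0\}$.

*Proof of Theorem 3(ii).* If $a=\langle s_k,y_k\rangle<0$, convexity gives $s_k+2|a|y_k\in M$. Lemma B.2 then gives $|a|\lesssim h$. The fold $\Phi(x,y)=\Pi_yx+|\langle x,y\rangle|\,y$ is continuous. By (7) and Lemma B.3,
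$$\mathbb E\,|s_K-\Phi(X,y_K)|\lesssim\sqrt\sigma\to0.$$
Thus $P_S\to\Phi_\#\gamma_\infty$ along the subsequence.

For $\nu$-almost every $y$, the Lipschitz function $\psi_\infty|_M$ is differentiable at $y$ and $y\in M^\circ$. At such a point, $G_\infty(x,y)=0$ forces $\Pi_yx=\nabla_M\psi_\infty(y)$. Since $|x|=1$, this determines $\Phi(x,y)$ as a function of $y$. Hence $\Phi_\#\gamma$ is the same for all optimal $\gamma$, and the whole sequence converges. ∎

*Proof of Theorem 4.* Suppose the sum tends to zero along a subsequence, and pass to the limit objects. Every ball centered on $M$ has positive mass, and the cells shrink to points. So every $y\in M$ is a limit of anchors with $|\mu_k-s_k|\to0$. By (2), $G_\infty(y,y)=0$. Hence, for $x,y\in M$,
$$0\le G_\infty(x,y)=\varphi_\infty(x)-\varphi_\infty(y)+\tfrac12|x-y|^2.$$
Exchanging $x$ and $y$ gives $|\varphi_\infty(x)-\varphi_\infty(y)|\le\frac12|x-y|^2$. Since $M$ is connected, $\varphi_\infty$ is constant on $M$. Therefore $G_\infty=\frac12|x-y|^2$, and $\gamma_\infty$ is concentrated on the diagonal. This means $P=\nu$, so $p$ is proportional to $p^{d/(d+2)}$. Thus $p$ is constant. ∎

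### C.6 Proof of Corollary 5

If $\langle x,y\rangle<0$, then $\rho_xy$ is a positive combination of $x$ and $y$. So convex domains satisfy (R). For nonnegative coordinates, (R) is vacuous.

Now suppose that (R) holds and $O=M^\circ\cap(-M^\circ)$ contains the open cap of angular radius $t<\pi$ about a point $a_0$. Let $a_0,a_1,a_2,a_3$ be equally spaced along a great circle, with step less than $t/2$. Then $a_0,a_1,a_2\in O$. For $(x,y)=\pm(-a_2,a_1)$, we have
$$\langle x,y\rangle<0,\qquad\rho_yx=\pm a_0,\qquad\rho_xy=\mp a_3.$$
Condition (R) gives $a_3\in M\cap(-M)$. Hence $O$ contains all points at angle less than $3t/2$ from $a_0$. Iterating, and using that $M$ is closed, gives $M=\mathbb S$.

A proper domain with an interior antipodal pair therefore violates (R), and Theorem 1(ii) applies. Finally, if $M$ occupies more than half of the sphere, then $M^\circ$ meets $-M^\circ$. ∎

## References

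Carlier, G.; Delalande, A.; and Mérigot, Q. 2024. Quantitative stability of the pushforward operation by an optimal transport map. *Foundations of Computational Mathematics*.

Carlier, G.; Pegon, P.; and Tamanini, L. 2023. Convergence rate of general entropic optimal transport costs. *Calculus of Variations and Partial Differential Equations*. arXiv:2206.03347.

Demeter, D.; Kimmel, G.; and Downey, D. 2020. Stolen probability: A structural weakness of neural language models. In *ACL*.

Gangbo, W.; and McCann, R. J. 2000. Shape recognition via Wasserstein distance. *Quarterly of Applied Mathematics* 58(4): 705–737.

Graf, S.; and Luschgy, H. 2000. *Foundations of Quantization for Probability Distributions*. Springer.

Gruber, P. M. 2004. Optimum quantization and its applications. *Advances in Mathematics* 186.

Hajal, R.; Besançon, M.; and Malick, J. 2026. Low-budget active learning through entropic optimal transport. arXiv:2610.01199.

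Kloeckner, B. 2012. Approximation by finitely supported measures. *ESAIM: COCV*. arXiv:1003.1035.

Mahmood, R.; Fidler, S.; and Law, M. T. 2022. Low-budget active learning via Wasserstein distance: An integer programming approach. In *ICLR*.

Malamut, H.; and Sylvestre, M. 2023. Convergence rates of the regularized optimal transport: Disentangling suboptimality and entropy. arXiv:2306.06940.

McCann, R. J.; and Sosio, M. 2011. Hölder continuity for optimal multivalued mappings. *SIAM Journal on Mathematical Analysis*. arXiv:1007.3395.

Pooladian, A.-A.; and Niles-Weed, J. 2021. Entropic estimation of optimal transport maps. arXiv:2109.12004.

Zhu, N.; Ma, X.; Xu, J.; Liang, J.; Zhao, M.; Chen, A.; and Deng, L.-J. 2026. One knob to rule them all: A unified optimal transport view of cold-start active learning. arXiv:2608.03249.
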